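# Convergence of convex–nonconvex majorization–minimization via total positivity

Claude

*Autonomous unpublished manuscript*

**Abstract** The convex–nonconvex majorization–minimization method of Lanza, Morigi, Selesnick and Sgallari minimizes $\frac12\|Ax-b\|^2$ plus a nonconvex penalty on $Lx$, where $A$ has full column rank. Its original analysis shows that the steps are square summable. General theory gives convergence of the iterates when the objective has the Kurdyka–Łojasiewicz (KL) property. We prove that the exact iterates converge to a stationary point for every penalty admitted by the method, all data and all starting points, provided that $L(A^TA)^{-1}L^T$ is totally nonnegative up to the order and signs of the rows of $L$. This condition covers one-dimensional total variation, higher-order differences and the fused lasso, for denoising and for Gaussian deblurring. We show that the convergent sequence can have infinite length, so the result does not follow from KL theory. Without the condition, convergence can fail. For the logarithmic, rational and arctangent penalties and arbitrary $L$, we also prove that there are finitely many stationary points and give a rate with an explicit exponent.

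**Keywords** nonconvex nonsmooth optimization · majorization–minimization · convergence of iterates · totally nonnegative matrices

## 1 Introduction

We study the iterative solution of the problem

$$\min_{x\in\mathbb R^n}\mathcal J(x),\qquad \mathcal J(x):=\frac12\|Ax-b\|^2+\sum_{i=1}^s\mu_i\,\phi\big((Lx)_i;a_i\big),\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full column rank, $0\ne L\in\mathbb R^{s\times n}$, $\mu_i,a_i>0$, and the norm is Euclidean. The penalty $\phi(\cdot;a)$ is even, concave on the positive half-line and nonsmooth at zero. It promotes sparsity of $Lx$.

Lanza, Morigi, Selesnick and Sgallari [17] introduced the convex–nonconvex majorization–minimization (CNC-MM) method for (1). Each iteration replaces the penalties by less concave upper bounds, chosen so that the whole surrogate is strongly convex, and minimizes this surrogate. Their convergence theorem [17, Proposition 9] applies to all penalties satisfying nine axioms. It states that $\mathcal J(x^{(k)})$ is nonincreasing and convergent, and that

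$$\sum_k\|x^{(k+1)}-x^{(k)}\|^2<\infty .$$

It leaves open whether $x^{(k)}$ converges.

We keep the hypotheses of that theorem, including exact minimization of the surrogates, and prove the following.

a) If all minors of $L(A^TA)^{-1}L^T$ are nonnegative, possibly after the rows of $L$ are reordered and changed in sign, then $x^{(k)}$ converges to a stationary point. No further assumption is made on the penalty, the data or the starting point. This is our main result, Proposition 2.

b) In this setting $\sum_k\|x^{(k+1)}-x^{(k)}\|$ can be infinite, even for total variation denoising of six samples (Proposition 4).

c) The condition in a) cannot be omitted. The iterates can fail to converge when $A=I_3$ and $L$ is a redundant tight frame (Proposition 5).

d) For the three explicit penalties of [17] and arbitrary $L$, the stationary set is finite and the iterates converge at a rate with an explicit exponent depending only on $s$ and the penalty (Proposition 3).

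Section 2 recalls the penalties and the iteration, and Section 3 develops the total positivity tools. Sections 4 and 5 prove a) and d). Section 6 contains the examples for b) and c), and Section 7 concludes.

### 1.1 Related work

Convergence of the iterates of nonconvex majorization–minimization is usually deduced from the KL inequality [5, 7, 14, 19]; see [2] for a recent version. This approach covers all operators and the usual explicit penalties, and it proves that the sequence has finite length. The axioms of [17] do not imply the KL property, and by b) no finite-length theorem contains a). Rates obtained in this way depend on a KL exponent. Explicit exponents are known for polynomials [10] and for piecewise quadratic penalties such as SCAD and MCP [18], but these results do not cover the penalties in d).

The closest precedents for a) come from dynamical systems. Smillie [21] proved convergence for cooperative tridiagonal differential equations. Discrete versions [3, 16] concern smooth maps whose averaged Jacobians are totally positive or oscillatory, and hence invertible. Hale and Raugel [15] and Brunovský and Poláčik [9] treat systems with one neutral direction. From the latter works we take the idea of showing that a nontrivial limit set contains an arc along which orbits cannot travel. Here, however, the iteration is nonsmooth, its Jacobians can be singular, and there can be many neutral directions.

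Lemma 4 is a variant, for singular matrices, of the eigenvector theorem of Gantmacher and Krein [13]; compare [11]. Excluding solutions at infinity before applying Bézout's theorem, as in Section 5, is a classical device, used for instance in [12]. Nonconvergent descent sequences for general smooth objectives appear in [1, 8]. Our examples must also have the form (1).

## 2 Penalty functions and the CNC-MM step

Primes denote derivatives in $t$, taken from the right at $t=0$. We call $\phi$ *admissible* if it satisfies the assumptions of [17], namely, for all $a,t>0$:

- A1)–A3) $\phi(\cdot;a)$ is continuous, even, and $C^2$ on $(0,\infty)$;
- A4)–A5) $\phi'(t;a)>0$ and $\phi''(t;a)\le0$;
- A6) $\phi(0;a)=0$, $\sup_{t>0}\phi'(t;a)=1$ and $\inf_{t>0}\phi''(t;a)=-a$;
- A7)–A8) $\phi'$ and $\phi''$ are $C^1$ in $a$, and $\partial_a\phi'(t;a)<0$;
- A9) $\phi''(t;a)/\phi'(t;a)$ is nonincreasing in $a$.

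Put $\rho:=\sigma_{\min}(A)^2/\sigma_{\max}(L)^2$. The remaining hypotheses of [17] are

- H1) $A^TA$ is invertible;
- H2) $\mu_ia_i=\bar\tau\rho$ for all $i$, with $\bar\tau>1$.

Fix the algorithmic parameter $\underline\tau\in(0,1)$ and write $\psi_i:=\mu_i\phi(\cdot;a_i)$ on $[0,\infty)$. By [17, Lemma 3], for every $v\ge0$ there is a unique $\hat a=\hat a_i(v)\in(0,a_i)$ such that

$$\hat a\,\frac{\psi_i'(v)}{\phi'(v;\hat a)}=\underline\tau\rho .\tag{2}$$

The majorant of $\psi_i$ at $v$ has slope

$$q_i(t,v):=\psi_i'(v)\,\frac{\phi'(t;\hat a)}{\phi'(v;\hat a)},\qquad t\ge0 .$$

With $v_i=|(Lx^{(k)})_i|$, the CNC-MM iteration is

$$x^{(k+1)}=\arg\min_x\ \frac12\|Ax-b\|^2+\sum_{i=1}^s\Big[\psi_i(v_i)+\int_{v_i}^{|(Lx)_i|}q_i(t,v_i)\,dt\Big].\tag{3}$$

Let $\operatorname{Sign}$ denote the subdifferential of the absolute value.

**Lemma 1** *The slopes have the following properties.*

1. *$|q_i(t,v)-\psi_i'(t)|\le\bar\tau\rho\,|t-v|$ for $t,v\ge0$.*
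2. *If $\psi_i$ is affine on an open interval containing $t$ and $v$, then $q_i(t,v)=\psi_i'(t)$.*
3. *If $t,v\in\mathbb R$ and $p\in q_i(|t|,|v|)\operatorname{Sign}t$, then*
$$\psi_i(|v|)\ge\psi_i(|t|)+p(v-t)-\tfrac12\underline\tau\rho\,(v-t)^2 .$$

*Proof* The functions $q_i(\cdot,v)$ and $\psi_i'$ agree at $v$. Their derivatives lie in $[-\underline\tau\rho,0]$ and $[-\bar\tau\rho,0]$, respectively. This gives 1.

By A5) and A9), $\phi''(\cdot;\hat a)$ vanishes wherever $\phi''(\cdot;a_i)$ does. This gives 2.

By A9), $q_i(t,v)/\psi_i'(t)$ is nondecreasing in $t$. Hence the bracket in (3), as a function of $t=(Lx)_i$, majorizes $\psi_i(|t|)$, with equality when $|t|=v_i$. It becomes convex when $\frac12\underline\tau\rho t^2$ is added. The subgradient inequality gives 3. ∎

Take $(A^TA)^{1/2}x$ as the new variable. Up to a constant,

$$\mathcal J(x)=\frac12\|x-c\|^2+\sum_i\psi_i(|\ell_i\cdot x|),\qquad \sum_i(\ell_i\cdot y)^2\le\rho^{-1}\|y\|^2\quad\text{for all }y,\tag{4}$$

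and the Gram matrix of the vectors $\ell_i$ is

$$G:=L(A^TA)^{-1}L^T .$$

We use these variables from now on. The main proof removes vectors one at a time, so we need the following terminology.

**Definition 1** A *system* is a function of the form (4) on a Euclidean space $E$, with $i$ ranging over a subset of $\{1,\dots,s\}$ and with vectors $\ell_i$ satisfying the bound in (4). A *step* $x\to x^+$ with multiplier $p$ is a solution of

$$x^+=c-\sum_ip_i\ell_i,\qquad p_i\in q_i(|\ell_i\cdot x^+|,|\ell_i\cdot x|)\operatorname{Sign}(\ell_i\cdot x^+).\tag{5}$$

An *orbit* is a finite or infinite sequence of consecutive steps. A point $x$ is *stationary*, with multiplier $p$, if (5) holds with $x^+=x$.

Relation (5) is the necessary and sufficient optimality condition for the strongly convex problem (3). Since $\psi_i(|t|)-\mu_i|t|$ is $C^1$, stationarity means $0\in\partial\mathcal J(x)$ in the Fréchet, limiting or Clarke sense. Below, $K$ denotes a positive constant that may change from line to line.

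**Lemma 2** *In every system the following hold.*

1. *Each step satisfies $\mathcal J(x)-\mathcal J(x^+)\ge\frac12(1-\underline\tau)\|x^+-x\|^2$.*
2. *For a step, let $V:=\{y:\ell_i\cdot y=0\text{ whenever }\ell_i\cdot x^+=0\}$. Then $\|\nabla(\mathcal J|_V)(x^+)\|\le K\|x^+-x\|$, where $K$ depends only on the system.*
3. *If both endpoints of a sequence of steps tend to $\omega$, their multipliers are bounded. Every cluster point of the multipliers is a multiplier at $\omega$, so $\omega$ is stationary.*

*Proof* For 1, sum Lemma 1(3) over $i$ and expand the quadratic term at $x^+$. The linear terms cancel by (5), and the bound in (4) controls the rest.

For 2, project (5) onto $V$. The terms with $\ell_i\cdot x^+=0$ disappear, and Lemma 1(1) applies to the others.

Statement 3 follows from Lemma 1(1) and the closedness of the graph of $\operatorname{Sign}$. ∎

## 3 Total positivity conditions for $A$ and $L$

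A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. We use three classical facts [13, 20]:

- Products of TN matrices are TN.
- If $Q$ is TN and invertible, then $\Sigma Q^{-1}\Sigma$ is TN, where $\Sigma=\operatorname{diag}((-1)^i)$.
- If $G$ is TN, possibly singular, then $G\xi$ has no more sign changes than $\xi$, zero entries being ignored.

Our additional hypothesis is

- H3) $G=L(A^TA)^{-1}L^T$ is TN after a suitable reordering and change of signs of the rows of $L$.

These operations do not alter the problem or the iteration. Let $D_j\in\mathbb R^{(n-j)\times n}$ be the matrix of $j$-th forward differences, with $D_0=I$.

**Proposition 1** *If $A^TA$ is invertible and TN, then H3) holds for $L=D_j$ and for $L=\begin{pmatrix}D_j\\D_{j+1}\end{pmatrix}$, for every $j\ge0$ for which these matrices are defined.*

*Proof* Since $G=(L\Sigma)\big(\Sigma(A^TA)^{-1}\Sigma\big)(L\Sigma)^T$, it suffices to show that $L\Sigma$ is TN up to row order and signs.

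Replacing the rows of a TN matrix by the sums of consecutive rows preserves total nonnegativity, since it is multiplication by a nonnegative bidiagonal matrix. Up to row signs, $D_j\Sigma$ arises from $I$ by $j$ such operations. Call the resulting rows $r_1,r_2,\dots$. Repeating each row twice and applying the operation once more gives the TN matrix with rows $2r_1,\ r_1+r_2,\ 2r_2,\dots$. After positive row scaling, this is the matrix required in the second case. ∎

Thus $A$ may be the identity, the Gaussian blur $(e^{-\gamma(i-j)^2})$ or the exponential blur $(e^{-\gamma|i-j|})$, $\gamma>0$, all of which are invertible and TN [20]. The choice $L=D_1$ is total variation, and the stacked matrix with $j=0$ is the fused lasso. H3) also holds when $G$ is diagonal and whenever $s\le2$. In particular, it holds in all three numerical examples of [17].

**Definition 2** An ordered family of vectors is a *TN family* if its Gram matrix is TN after sign changes of some of the vectors. It is *connected* if its vectors are nonzero and no two consecutive ones are orthogonal. Its *components* are obtained by discarding zero vectors and then cutting between consecutive orthogonal vectors.

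Subfamilies of TN families are TN families. For unit vectors with a TN Gram matrix, the $2\times2$ minors give

$$0\le G_{jk}\le G_{jl}G_{lk},\qquad j\le l\le k .\tag{6}$$

**Lemma 3** *Consider a TN family of nonzero vectors.*

1. *If $\ell_\alpha\cdot\ell_\beta=0$ and $j\le\alpha<\beta\le k$, then $\ell_j\cdot\ell_k=0$. In particular, different components are orthogonal.*
2. *The vectors parallel to a given member have consecutive indices.*
3. *The orthogonal projections of the vectors onto $\ell_i^\perp$ form a TN family.*

*Proof* Statements 1 and 2 follow from (6). The projections have Gram matrix $G'_{jk}=G_{jk}-G_{ji}G_{ik}/G_{ii}$. For index sets $I_1,I_2$ of equal size that avoid $i$,

$$\det G'[I_1,I_2]=(-1)^{\nu}\det G[I_1\cup\{i\},I_2\cup\{i\}]\,/\,G_{ii},$$

where $\nu$ is the number of elements of $I_1$ below $i$ plus the corresponding number for $I_2$. Changing the signs of the projections with index below $i$ proves 3. ∎

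Differences of stationary points will satisfy an equation of the form

$$h=\sum_iw_i(\ell_i\cdot h)\,\ell_i,\qquad w_i>0 .\tag{7}$$

**Lemma 4** *Let $\ell_1,\dots,\ell_s$ be a connected TN family, let $h\ne0$ solve (7), and put $t_i=\ell_i\cdot h$. Then $t_1\ne0$ and $t_s\neq0$. Hence the solution space of (7) is one-dimensional. If no two of the vectors are parallel, no two consecutive $t_i$ vanish.*

*Proof* We may assume that $G$ is TN. The vector $\xi=(w_it_i)$ has the same signs as $t\neq0$, and $t=G\xi$.

Suppose that the first nonzero entry of $t$ is $t_j$ with $j>1$, say $t_j>0$. Decrease $\xi_j$ slightly. The signs of $\xi$ and of the nonzero entries of $t$ are preserved, while entry $j-1$ of $G\xi$ becomes negative. This creates an extra sign change, which is impossible. Thus $t_1\ne0$, and likewise $t_s\ne0$.

Now suppose that $t_{i-1}>0$ and $t_i=t_{i+1}=0$. The next nonzero entry of $t$ is negative, since otherwise decreasing $\xi_{i-1}$ would create two sign changes. For $j=i$ or $j=i+1$, small changes of $\xi_{i-1}$ and $\xi_j$ therefore preserve the number of sign changes of $\xi$.

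If $G[\{i,i+1\},\{i-1,j\}]$ were invertible, such changes could give entries $i,i+1$ of $G\xi$ the signs $-,+$. This would again create two sign changes. Both submatrices are therefore singular. As $G_{i,i-1}\ne0$, the Gram matrix of $\ell_i,\ell_{i+1}$ is singular too, and these vectors are parallel. ∎

**Lemma 5** *Let $h$ solve (7) for a TN family in which every component contains a vector not orthogonal to $h$. If $\ell_i\cdot h=0$, the family projected onto $\ell_i^\perp$ has the same properties.*

*Proof* We may assume $\ell_i\ne0$. Equation (7) survives the projection, and Lemma 3(3) gives total nonnegativity. Only the component containing $\ell_i$ changes. Restricting to its span, we may assume that the family is connected and normalized as in (6).

The vectors parallel to $\ell_i$ have indices in an interval $[\alpha,\beta]$. Combine parallel vectors in (7) and apply Lemma 4. It shows that $\ell_{\alpha-1}$ and $\ell_{\beta+1}$ exist and are not orthogonal to $h$. For $j+1<\alpha$, inequality (6) gives

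$$G'_{j,j+1}=G_{j,j+1}-G_{ji}G_{j+1,i}\ge G_{j,j+1}(1-G_{j+1,i}^2)>0 .$$

The same argument applies to the right of $\beta$. Every nonzero projection therefore lies in the component with index $\alpha-1$ or in the one with index $\beta+1$. ∎

## 4 Convergence analysis: arbitrary admissible penalties

We first describe the sets that a nonconvergent orbit would produce.

**Definition 3** A *drift set* of a system is a compact set with more than one point that is the Hausdorff limit of finite orbits whose largest step lengths tend to zero.

**Lemma 6** *In every system the following hold.*

1. *A drift set is connected and consists of stationary points.*
2. *If there is no drift set, every infinite orbit converges to a stationary point.*
3. *If $\omega$ belongs to a drift set $\Omega$ and $U$ is a neighbourhood of $\omega$, there is a drift set contained in $\Omega\cap U$ whose approximating orbits lie in $U$.*

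*Proof* Arbitrarily short steps cannot cross a gap between two compact parts of the limit. Together with Lemma 2(3), this gives 1.

By coercivity and Lemma 2(1), an infinite orbit is bounded and its step lengths tend to zero. If it has two cluster points, take ever later segments whose endpoints approach them. A Hausdorff convergent subsequence gives a drift set. This and Lemma 2(3) prove 2.

For 3, choose $\varepsilon>0$ such that $B(\omega,2\varepsilon)$ lies in $U$ and does not contain $\Omega$. In each late approximating orbit, start from a point closest to $\omega$. Follow the orbit, forwards or backwards, to the first point outside $B(\omega,\varepsilon)$. A Hausdorff convergent subsequence of these segments has the required limit. ∎

We refer to Lemma 6(3) as *localization at $\omega$*. Call a nondecreasing function $\Theta:[0,\infty)\to[0,\infty)$ a *gauge* if

$$\sum_{j\ge0}2^j\,\Theta(2^{-j})<\infty .$$

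Finite sums of gauges are gauges, and so is $\varepsilon\mapsto\Theta(K\varepsilon)$. The next lemma shows that a curve of critical points forces a gradient inequality.

**Lemma 7** *Let $\ell_1,\dots,\ell_s$ be a connected TN family in $E$, and let*

$$F(x)=\tfrac12\|x-c\|^2+\sum_if_i(\ell_i\cdot x),$$

*where each $f_i:\mathbb R\to\mathbb R$ is concave with a Lipschitz derivative. Let $e(\theta)$, for $\theta$ near $0$, be a differentiable curve of critical points of $F$ with $e'(0)\ne0$. Suppose that, for each $i$, either $\ell_i\cdot e$ is constant, or $f_i$ is $C^2$ with $f_i''<0$ near $\ell_i\cdot e(0)$. Then there is a gauge $\Theta$ such that*

$$|F(x)-F(e(0))|\le\Theta(\|\nabla F(x)\|)\qquad\text{for all }x\text{ near }e(0).$$

The proof is deferred to the Appendix. We can now prove the main result.

**Proposition 2** *Let $\phi$ be admissible and assume H1)–H3). For every $b$, every $\underline\tau\in(0,1)$ and every $x^{(0)}$, the CNC-MM sequence (3) converges to a stationary point of $\mathcal J$.*

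*Proof* By Lemma 6(2), it suffices to show that no system whose vectors form a TN family has a drift set. Suppose otherwise. Choose such a system with as few vectors as possible, number its vectors from $1$, and let $\Omega$ be a drift set.

*Step 1. The family is connected.* It is nonempty, since otherwise $c$ is the only stationary point. Zero vectors could be deleted, so there are none.

If there were several components, Lemma 3(1) would give an orthogonal decomposition $E=E_1\oplus E_2$ separating the family into two nonempty parts. Relation (5) would split accordingly. One of the two projections of $\Omega$ would then be a drift set of a smaller system.

*Step 2. Reduction to two kinds of indices.* Suppose that, for some $\omega\in\Omega$, the number $|\ell_i\cdot\omega|$ lies in an open interval on which $\psi_i$ is affine. By Lemma 1(2), $p_i$ has the same value for all steps near $\omega$. We could localize at $\omega$, absorb $p_i\ell_i$ into $c$, and delete $\ell_i$. Minimality excludes this.

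Call $i$ *pinned* if $\ell_i\cdot x$ is constant on $\Omega$. Call it *regular* if $\ell_i\cdot x\ne0$ and $\psi_i''(|\ell_i\cdot x|)<0$ throughout $\Omega$.

If $i$ is not pinned, then $\ell_i\cdot\Omega$ is a nondegenerate interval. By the preceding observation, it contains some $t\ne0$ with $\psi_i''(|t|)<0$. Localization at a corresponding point makes $i$ regular. Both properties pass to subsets, so after finitely many localizations every index is pinned or regular.

*Step 3. The multipliers are unique and nonzero.* Let $Z_0$ be the set of indices pinned at zero. For $i\notin Z_0$ and $x\in\Omega$ we have $\ell_i\cdot x\ne0$, so $p_i$ is determined by $x$ and is nonzero.

Suppose that some $\omega\in\Omega$ has a multiplier $\bar p$ with $|\bar p_j|<\mu_j$ for some $j\in Z_0$. We claim that every step sufficiently near $\omega$ has $\ell_j\cdot x^+=0$.

Otherwise, take steps tending to $\omega$ with $\ell_j\cdot x^+\ne0$. Along a subsequence, the signs of all $\ell_i\cdot x^+$ are fixed and the multipliers converge to a multiplier $p^*$ at $\omega$. Then $\sum_{Z_0}p_i^*\ell_i=\sum_{Z_0}\bar p_i\ell_i$. If $y$ is any one of the points $x^+$ in this subsequence, we obtain

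$$\sum_{Z_0}\mu_i|\ell_i\cdot y|=\sum_{Z_0}p_i^*\,\ell_i\cdot y=\sum_{Z_0}\bar p_i\,\ell_i\cdot y<\sum_{Z_0}\mu_i|\ell_i\cdot y| .$$

This contradiction proves the claim.

Localize at $\omega$ and discard the first point of each orbit. The orbits now lie in $\ell_j^\perp$. Projecting (5) shows that they are orbits of the projected system, from which index $j$ can be deleted. By Lemma 3(3), this contradicts minimality.

Consequently, every multiplier on $\Omega$ has $|p_i|=\mu_i$ for all $i\in Z_0$. The multipliers at a given point form a convex set, so there is exactly one, denoted $p(x)$. By compactness and uniqueness, $p(x)$ is continuous on $\Omega$. Its entries do not vanish, and $\Omega$ is connected. After changing the signs of some vectors, we may assume that all entries are positive. Then $\ell_i\cdot x\ge0$ on $\Omega$.

Extend $\psi_i$ to $t<0$ by $\psi_i(t)=\mu_it$. The extension is concave and has a Lipschitz derivative. Every point of $\Omega$ is a critical point of

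$$F(x):=\tfrac12\|x-c\|^2+\sum_i\psi_i(\ell_i\cdot x).$$

*Step 4. The set $\Omega$ is a differentiable arc.* Subtract the equations $\nabla F=0$ at two distinct points of $\Omega$. Their difference $h$ satisfies (7). Indeed, if $\ell_i\cdot h\ne0$, then $i$ is regular and $w_i$ is a positive difference quotient of $-\psi_i'$. For the other indices take $w_i=1$.

By Lemma 4, $x\mapsto\ell_1\cdot x$ is injective on $\Omega$. Its inverse $e(\theta)$ is continuous on a nondegenerate compact interval.

Every limit of unit secants at $e(\theta)$ solves (7), with $w_i=1$ for pinned indices and $w_i=-\psi_i''(\ell_i\cdot e(\theta))$ for the others. By Lemma 4, all these limits lie on one line, which is not orthogonal to $\ell_1$. The difference quotients of $e$ therefore converge, and $\ell_1\cdot e'(\theta)=1$.

Fix an interior parameter $\theta_0$, and put $\omega=e(\theta_0)$ and $h=e'(\theta_0)$.

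*Step 5. An inequality for steps near $\omega$.* Let $V$ be the orthogonal complement of any subset of $\{\ell_i:i\in Z_0\}$. Then $\Omega\subset V$ and $h\in V$. By repeated use of Lemma 5, every component of the family projected onto $V$ contains a vector not orthogonal to $h$.

Decompose $V$ into orthogonal subspaces, each containing one component. The restriction $F|_V$ splits into a sum of functions on these subspaces. On each subspace, the projection of $e$ is a curve of critical points with nonzero derivative at $\theta_0$. Lemma 7 applies to every summand. There are finitely many choices of $V$, so a single gauge $\Theta_0$ satisfies

$$|F(x)-F(\omega)|\le\Theta_0\big(\|\nabla(F|_V)(x)\|\big)\tag{8}$$

for all these $V$ and all $x\in V$ near $\omega$.

By Lemma 2(3) and the uniqueness of $p(\omega)$, every step $x\to x^+$ sufficiently near $\omega$ has positive multipliers. Hence $\ell_i\cdot x^+\ge0$ for all $i$, with equality only for indices in $Z_0$. For the space $V$ of Lemma 2(2), the functions $\mathcal J|_V$ and $F|_V$ thus agree near $x^+$. That lemma and (8) give a gauge $\Theta$ and a neighbourhood $U$ of $\omega$ such that

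$$|\mathcal J(x^+)-\mathcal J(\omega)|\le\Theta(\|x^+-x\|)\qquad\text{for every step in }U.\tag{9}$$

*Step 6. Conclusion.* Consider a finite orbit in $U$ with $N_j$ steps of length in $(2^{-j-1},2^{-j}]$. If $N_j\ge1$, apply (9) to the first and last of these steps, and Lemma 2(1) in between. This gives

$$(N_j-1)\,\frac{1-\underline\tau}{2}\,4^{-j-1}\le2\,\Theta(2^{-j}).$$

If all its steps have length at most $2^{-j_0}$, the orbit therefore has total length at most

$$\sum_{j\ge j_0}\Big(2^{-j}+\frac{16}{1-\underline\tau}\,2^j\,\Theta(2^{-j})\Big).$$

This bound tends to zero as $j_0\to\infty$. Orbits in $U$ therefore cannot approximate a drift set, contrary to Lemma 6(3). ∎

The proof uses the surrogates only through Lemma 1. It therefore also applies to iteratively reweighted $\ell_1$ minimization, for which $q_i(t,v)=\psi_i'(v)$.

## 5 Convergence analysis: the three explicit penalties

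The admissible penalties $\phi_{\log}$, $\phi_{\rm rat}$ and $\phi_{\rm atan}$ of [17] satisfy $\phi'(t;a_i)=1/R_i(t)$ for $t\ge0$, where, respectively,

$$R_i(t)=1+a_it,\qquad R_i(t)=(1+a_it/2)^2,\qquad R_i(t)=1+a_it+a_i^2t^2 .$$

Let $d\in\{1,2\}$ be the degree of $R_i$. For these penalties, convergence for arbitrary $L$ follows from KL theory [5], with an unspecified exponent. The next result gives an exponent valid for all data, including degenerate ones.

We use three standard facts.

- If $r$ polynomials of degree at most $d+1$ in $r$ complex variables have finitely many common zeros, their multiplicities sum to at most $(d+1)^r$ (Bézout).
- Near an isolated zero $p^*$ of multiplicity $\nu$ of such a polynomial map $\Phi$, one has $\|p-p^*\|^\nu\le K\|\Phi(p)\|$. This holds because the local ideal of $\Phi$ contains all monomials of degree $\nu$ in $p-p^*$ [4, §5].
- If $F$ is real analytic near $x^*$, then $|F(x)-F(x^*)|\le K\|x-x^*\|\,\|\nabla F(x)\|$ near $x^*$ [6].

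**Proposition 3** *Assume H1)–H2), and let $\phi$ be $\phi_{\log}$, $\phi_{\rm rat}$ or $\phi_{\rm atan}$. For every $L$ and $b$, the function $\mathcal J$ has at most $(2d+3)^s$ stationary points. Every CNC-MM sequence converges to one of them, $x^*$, and with $N=(d+1)^s$,*

$$\mathcal J(x^{(k)})-\mathcal J(x^*)=O\big(k^{-\frac{N+1}{N-1}}\big),\qquad \|x^{(k)}-x^*\|=O\big(k^{-\frac1{N-1}}\big).$$

*The implied constants may depend on the problem and the sequence.*

*Proof* Fix $\sigma\in\{-1,0,1\}^s$ with support $S$. Let $\Pi$ be the orthogonal projection onto $V=\{x:\ell_i\cdot x=0\text{ for }i\notin S\}$, and put $u_i=\sigma_i\Pi\ell_i$. On the closure of the set where $(\ell_i\cdot x)_i$ has sign vector $\sigma$, the function $\mathcal J$ agrees with a function $F_\sigma$ that is analytic near that set in $V$. Its gradient is

$$\nabla F_\sigma(x)=x-\Pi c+\sum_{i\in S}\frac{\mu_iu_i}{R_i(u_i\cdot x)} .\tag{10}$$

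Extend the dot product bilinearly to complex vectors. We claim that the complex zeros of (10) are bounded. Otherwise, there are zeros $x_j$ with $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to v$. Take the dot product of (10) with $\bar v$. The terms with $u_i\cdot v=0$ vanish because $u_i$ is real. The other terms of the sum tend to zero. Hence $x_j\cdot\bar v$ is bounded, whereas $x_j\cdot\bar v/\|x_j\|\to1$. This proves the claim.

For $p\in\mathbb C^S$ define

$$X(p)=\Pi c-\sum_{i\in S}p_iu_i,\qquad \Phi_i(p)=p_iR_i(u_i\cdot X(p))-\mu_i .$$

The map $X$ is a bijection from the zeros of $\Phi$ to those of (10). A bounded polynomial on an irreducible complex affine variety is constant, so both zero sets are finite. By Bézout's bound they have at most $(d+1)^{|S|}$ points. Summing over $\sigma$ gives at most $(2d+3)^s$ stationary points. Lemma 6 now gives convergence.

Suppose that $\sigma$ occurs infinitely often along the sequence. Then $\nabla F_\sigma(x^*)=0$ by Lemma 2(2). For $x\in V$ near $x^*$, put $p_i=\mu_i/R_i(u_i\cdot x)$, and define $p^*$ from $x^*$ in the same way. Since $x-X(p)=\nabla F_\sigma(x)$, we have $\|\Phi(p)\|\le K\|\nabla F_\sigma(x)\|$. Consequently,

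$$\|x-x^*\|\le\|\nabla F_\sigma(x)\|+K\|p-p^*\|\le K\|\nabla F_\sigma(x)\|^{1/N},$$

and so $|F_\sigma(x)-F_\sigma(x^*)|\le K\|\nabla F_\sigma(x)\|^{1+1/N}$.

Put $r_k=\mathcal J(x^{(k)})-\mathcal J(x^*)$ and $\gamma=2N/(N+1)>1$. We may assume $r_k>0$ for all $k$, since otherwise the sequence is eventually constant. Lemma 2 gives $r_{k+1}^\gamma\le K(r_k-r_{k+1})$ for large $k$. Considering separately the cases $r_k\le2r_{k+1}$ and $r_k>2r_{k+1}$, we find that $r_{k+1}^{1-\gamma}-r_k^{1-\gamma}$ has a positive lower bound for large $k$. This proves the first rate.

By Cauchy–Schwarz and Lemma 2(1), the steps with indices in $[k,2k)$ have total length at most $K\sqrt{kr_k}=O(k^{-1/(N-1)})$. Dyadic summation proves the second rate. ∎

## 6 Examples

In both examples we prescribe an orbit and then fit the penalty to it, a common approach to counterexamples in optimization. The following lemma ensures that the resulting penalty is admissible.

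**Lemma 8** *Let $A=I$ and $\sigma_{\max}(L)\ge1$. Suppose that the numbers $\bar t_i=\ell_i\cdot\bar x$ are distinct and larger than $1$. Take $\eta\in(0,1/(2s))$ so small that the intervals $[\bar t_i-2\eta,\bar t_i+2\eta]$ are disjoint and lie in $(1,\infty)$. Let $\Lambda_i\in C^1[-\eta,\eta]$ satisfy $\Lambda_i(0)=0$ and $0\le\Lambda_i'\le2$.*

*Then there are an admissible $\phi$ and data $b$, with $\mu_i=30$ and $a_i=1$, such that H1)–H2) hold and the following is true for every $\underline\tau\in(0,1)$. If*

$$y^{(k+1)}=\sum_i\Lambda_i(\ell_i\cdot y^{(k)})\,\ell_i,\qquad |\ell_i\cdot y^{(k)}|\le\eta\quad\text{for all }i,k,\tag{11}$$

*then $\bar x+y^{(k)}$ is a CNC-MM sequence.*

*Proof* Choose a continuous $\kappa:[0,\infty)\to[0,2]$, supported in the stated intervals, with $\kappa(\bar t_i+t)=\Lambda_i'(t)$ for $|t|\le\eta$. Then $\int\kappa\le4$. Choose a smooth $\vartheta_1$ with $\vartheta_1(0)=0$, $\vartheta_1'(0)=1$, $0\le\vartheta_1'\le1$, and $\vartheta_1'=0$ on $[1,\infty)$. Put $c_0=e^{-\vartheta_1(1)}\ge1/e$ and

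$$\vartheta_2(t)=-\log\Big(1-\frac1{30c_0}\int_0^t\kappa\Big).$$

Then $0\le\vartheta_2'\le1$, and $\vartheta_2=0$ on $[0,1]$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Define

$$\phi(t;a)=\int_0^{|t|}\exp\big(-a\vartheta_1(u)-a\chi(a)\vartheta_2(u)\big)\,du .$$

The ratio $-\phi''/\phi'=a\vartheta_1'+a\chi(a)\vartheta_2'$ lies in $[0,a]$, equals $a$ at $t=0$, and is nondecreasing in $a$. Also $\vartheta_1(t)>0$ for $t>0$. These facts give A1)–A9). H2) holds because $\rho\le1$.

Put $\psi=30\phi(\cdot;1)$. Then $\psi''=-\kappa$ on $[1,\infty)$ and $\psi'\ge30/e-4>6$. By (2), $\hat a<1/6$, so $\phi(\cdot;\hat a)$ is affine on $[1,\infty)$. Hence $q_i(t,v)=\psi'(v)$ for $t,v\ge1$. With $b=\bar x+\sum_i\psi'(\bar t_i)\ell_i$, relation (5) becomes (11). ∎

Let $T(z)=z-z^6$ and $z_{k+1}=T(z_k)$, with $z_0>0$ small, so that $z_k\downarrow0$. Call a $C^1$ function of small $z>0$ *negligible* if both it and its derivative tend to zero as $z\downarrow0$. Write $f\simeq g$ if $f-g$ is negligible. Composition with $T$ or $T^{-1}$ preserves negligibility.

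### 6.1 Example 1: convergence with infinite length

**Proposition 4** *For $A=I_6$ and $L=D_1$, there is an instance with an admissible penalty, satisfying H1)–H3), that has a convergent CNC-MM sequence with $\sum_k\|x^{(k+1)}-x^{(k)}\|=\infty$.*

*Proof* After alternating the row signs, $G$ is the $5\times5$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $1$. Since $L$ is onto, a point $\bar x$ as in Lemma 8 exists. We construct a curve $t(z)\in\mathbb R^5$ and functions $\Lambda_i$ such that

$$t\circ T=GP,\qquad P_i=\Lambda_i(t_i).\tag{12}$$

Let

$$g(z)=\frac{z^2\sin(z^{-2})}{\log z},\qquad u=z+g,\qquad \delta=u\circ T-u .$$

Then $g=o(z^2)$, $g'=o(1/z)$ and $g''=O(z^{-4})$. Hence $\delta=O(z^5)$ and $\delta'=O(z^2)$, and every quadratic form in $(z,g)$ is negligible. Set

$$\Lambda_2(t)=\Lambda_4(t)=t|t|,\qquad \Lambda_3(t)=\tfrac12t-\tfrac38t^2,\qquad t_2=u+z,\qquad t_3=2u .$$

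Thus $P_2=(u+z)^2\simeq0$ and $P_3=u-\frac32u^2\simeq u$. To satisfy the third row of (12), define

$$P_4:=t_3\circ T-P_2-2P_3=-(z-g)^2+3g^2+2\delta\simeq0,\qquad t_4:=-\sqrt{-P_4}.$$

We have

$$t_4+z-g=\frac{3g^2+2\delta}{z-g+\sqrt{-P_4}} .$$

The numerator is $o(z^4)$ and has derivative $o(z)$. The denominator is asymptotic to $2z$ and has derivative $o(1/z)$. The quotient is therefore negligible, so $t_4\simeq u-2z$.

The remaining four rows of (12) hold if we define

$$P_1:=t_2\circ T-2P_2-P_3\simeq z,\qquad P_5:=t_4\circ T-P_3-2P_4\simeq-2z,$$

$$t_1:=(2P_1+P_2)\circ T^{-1}\simeq2z,\qquad t_5:=(P_4+2P_5)\circ T^{-1}\simeq-4z .$$

For $i=1,5$, the function $\Lambda_i:=P_i\circ t_i^{-1}$ is $C^1$ on a one-sided neighbourhood of $0$, with $\Lambda_i(0)=0$ and $\Lambda_i'(0)=\frac12$. Extend it by $t/2$ on the other side.

All five functions meet the conditions of Lemma 8 for small $\eta$. For small $z_0$, the sequence $y^{(k)}=L^TG^{-1}t(z_k)$ satisfies (11) and tends to zero.

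Since $t_3-t_2=g$, it remains to show that $g(z_k)$ has infinite variation. At $\zeta_j=(\pi(j+\frac12))^{-1/2}$, the values $g(\zeta_j)$ alternate in sign and have magnitude of order $1/(j\log j)$. The first $z_k\le\zeta_j$ satisfies $g(z_k)-g(\zeta_j)=O(\zeta_j^5)=O(j^{-5/2})$. These errors are summable, while $\sum_j1/(j\log j)$ diverges. ∎

### 6.2 Example 2: nonconvergence for a tight frame

Denoising with a redundant tight frame is another of the models listed in [17, Section 3].

**Proposition 5** *There is an instance with $A=I_3$, $L^TL=I_3$ and an admissible penalty, satisfying H1)–H2), that has a CNC-MM sequence whose cluster set is a nondegenerate segment.*

*Proof* Let $H(y)=y_3y_1^2(y_1-y_2)$. Fourth powers of linear forms span the quartic forms. We may therefore write $H(y)=\sum_i\gamma_i(\ell_i\cdot y)^4$, where $\ell_1$ and $\ell_2$ are nonzero multiples of the coordinate vectors $\mathbf e_1$ and $\mathbf e_2$.

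Shrink the vectors, adjusting the $\gamma_i$, and add further vectors with $\gamma_i=0$, so that $\sum_i\ell_i\ell_i^T=I$. Combine parallel vectors. For a generic large $\bar x$, the numbers $|\ell_i\cdot\bar x|$ are distinct and exceed $1$. Change signs to make $\ell_i\cdot\bar x$ positive, and write $\ell_j=\lambda_j\mathbf e_j$ for $j=1,2$. Choose $\eta$ as in Lemma 8, with $12|\gamma_i|\eta^2\le\frac12$ for all $i$.

Define

$$Y_1=z,\qquad Y_3=\tfrac\eta2\sin(\log z),\qquad Y_2=z+z^{-2}(Y_3\circ T-Y_3).$$

Then $Y_3\circ T=Y_3-\partial_3H(Y)$. The difference $Y_3\circ T-Y_3$ is $O(z^5)$ with derivative $O(z^4)$, so $Y_2\simeq z$. For $j=1,2$, define $g_j$ by

$$g_j(Y_j)=Y_j\circ T-Y_j+\partial_jH(Y).$$

The right side is negligible, since $\partial_jH(Y)$ is $O(z^2)$ with derivative $O(z)$. Hence $g_j$ is $C^1$ up to $0$, with $g_j(0)=g_j'(0)=0$. Restrict it to a short interval $[0,\varepsilon]$ and extend it to a $C^1$ function on $\mathbb R$ with $|g_j'|\le\lambda_j^2/2$.

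Set $\Lambda_i(t)=t-4\gamma_it^3$, adding the term $g_i(t/\lambda_i)/\lambda_i$ when $i=1,2$. Then $0\le\Lambda_i'\le2$ on $[-\eta,\eta]$, and

$$\sum_i\Lambda_i(\ell_i\cdot y)\,\ell_i=y-\nabla H(y)+g_1(y_1)\mathbf e_1+g_2(y_2)\mathbf e_2 .$$

For small $z_0$, the sequence $y^{(k)}=Y(z_k)$ therefore satisfies (11). Since $\log z_k\to-\infty$ with increments tending to zero, its cluster set is $\{0\}\times\{0\}\times[-\eta/2,\eta/2]$. ∎

## 7 Conclusions

The hypotheses of [17, Proposition 9] do not by themselves imply convergence of the CNC-MM iterates. They do under the total positivity condition H3), which involves only $A$ and $L$ and holds for standard one-dimensional denoising and deblurring models. This conclusion includes sequences of infinite length. For the three explicit penalties, H3) is unnecessary and a rate with an explicit exponent holds for all data.

We do not claim that H3) is necessary for a given pair $(A,L)$, or that the exponent in Proposition 3 is optimal. Convergence for two-dimensional total variation with an arbitrary admissible penalty is not settled here.

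## Appendix

*Proof of Lemma 7.* Combine the terms belonging to parallel vectors. By Lemma 3(2), this preserves the hypotheses. After translating $e(0)$ to the origin and subtracting a constant,

$$F(x)=\tfrac12\|x\|^2-\sum_i\Psi_i(\ell_i\cdot x),$$

where $\Psi_i$ is convex and $\Psi_i(0)=\Psi_i'(0)=0$. Let $M$ be a common Lipschitz constant of the $\Psi_i'$.

Let $Z$ be the set of indices with $\ell_i\cdot e\equiv0$. Criticality gives

$$e(\theta)=\sum_{i\notin Z}\Psi_i'(\ell_i\cdot e(\theta))\,\ell_i .\tag{13}$$

Thus $h=e'(0)$ solves (7), with $w_i=\Psi_i''(0)>0$ for $i\notin Z$ and $w_i=1$ for $i\in Z$. By Lemma 4, the indices $1$ and $s$, and all neighbours of elements of $Z$, satisfy $\ell_j\cdot h\ne0$. In particular, none of them lies in $Z$.

*A larger family of critical points.* Let

$$X=\{i\in Z:\ell_{i-1}\cdot\ell_{i+1}=0\}=\{i_0<\dots<i_{r-1}\},$$

which may be empty. Removing $X$ leaves nonempty intervals $B_0,\dots,B_r$, with $i_\nu$ immediately after $B_\nu$. By Lemma 3(1), the spaces $E_\nu=\operatorname{span}\{\ell_j:j\in B_\nu\}$ are mutually orthogonal.

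Let $e^\nu$ and $h^\nu$ be the projections of $e$ and $h$ onto $E_\nu$. Projecting (13) shows that, for independent small parameters $\theta_0,\dots,\theta_r$, the point

$$\hat x=\sum_\nu e^\nu(\theta_\nu)$$

is critical for

$$F_0(x):=\tfrac12\|x\|^2-\sum_{j\notin X}\Psi_j(\ell_j\cdot x).$$

The chain rule then gives $F_0(\hat x)=0$.

Let $j_\nu=\min B_\nu$, so that $\ell_{j_\nu}\cdot h\ne0$. Given $x$ near $0$, the intermediate value theorem provides $\theta_\nu=O(\|x\|)$ with $\ell_{j_\nu}\cdot e(\theta_\nu)=\ell_{j_\nu}\cdot x$. Put $y=x-\hat x$, and put $\xi_i=\Psi_i'(\ell_i\cdot x)$ for $i\in X$. Subtracting $\nabla F_0(\hat x)=0$ gives

$$\nabla F(x)=y-\sum_{j\notin X}\tilde w_j(\ell_j\cdot y)\,\ell_j-\sum_{i\in X}\xi_i\ell_i,\qquad \ell_{j_\nu}\cdot y=0\quad(0\le\nu\le r).\tag{14}$$

Here $\tilde w_j\in[0,M]$ is a difference quotient of $\Psi_j'$, chosen freely when $\ell_j\cdot y=0$. For $j\notin Z$ we can arrange that $\tilde w_j\to w_j$ as $x\to0$.

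*Injectivity.* Take $\tilde w_j=w_j$ for $j\notin Z$, and arbitrary $\tilde w_j\in[0,M]$ for $j\in Z\setminus X$. We claim that the linear expression in (14) is injective in $(y,\xi)$, subject to the stated constraints on $y$.

Suppose that it vanishes. Since $\ell_j\cdot h^\nu=0$ for $j\in Z\setminus X$, we have

$$h^\nu=\sum_{j\notin X}\tilde w_j(\ell_j\cdot h^\nu)\,\ell_j .$$

Taking the dot product of the expression with $h^\nu$ therefore gives

$$\sum_{i\in X}\xi_i\,\ell_i\cdot h^\nu=0,\qquad 0\le\nu<r .\tag{15}$$

By Lemma 3(1), $\ell_i\cdot h^\nu=0$ for $i>i_\nu$. Moreover, $\ell_{i_\nu}\cdot h^\nu\ne0$. Otherwise $h^\nu\ne0$ would solve (7) for the connected family indexed by $B_\nu\cup\{i_\nu\}$ and be orthogonal to its last vector, contrary to Lemma 4. The system (15) is thus triangular with nonzero diagonal, and $\xi=0$.

It follows that $y$ is the sum of its projections $y^\nu$ onto the spaces $E_\nu$. Each $y^\nu$ solves (7), with weights $\tilde w_j$, for the family indexed by $\{j\in B_\nu:\tilde w_j>0\}$. This family is connected, because every omitted index lies in $Z\setminus X$, so its two neighbours are retained and are not orthogonal. Its first index is $j_\nu$, and $\ell_{j_\nu}\cdot y^\nu=0$. Lemma 4 gives $y^\nu=0$, which proves the claim.

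*The gauge.* The weights in the claim range over a compact set. The corresponding linear maps are therefore bounded below uniformly, and remain so under small perturbations. For $x$ near $0$, (14) gives

$$\|y\|+\|\xi\|\le K\varepsilon,\qquad \varepsilon:=\|\nabla F(x)\| .$$

Since $F_0(\hat x)=0$, $\nabla F_0(\hat x)=0$ and $\nabla F_0$ is Lipschitz, we have $|F_0(x)|\le K\varepsilon^2$. For $i\in X$, monotonicity gives $|\Psi_i'(t)|\le|\xi_i|\le K\varepsilon$ for all $t$ between $0$ and $\ell_i\cdot x$. Hence, for $x$ near $0$,

$$|F(x)|\le\Theta(\varepsilon):=K\varepsilon^2+\sum_{i\in X}\int_{-1}^1|\Psi_i'(t)|\,\mathbf 1_{\{|\Psi_i'(t)|\le K\varepsilon\}}\,dt .$$

For every $\lambda\ge0$,

$$\sum_{j\ge0}2^j\lambda\,\mathbf 1_{\{\lambda\le K2^{-j}\}}\le2K .$$

Integrating this bound shows that $\sum_j2^j\Theta(2^{-j})<\infty$. Thus $\Theta$ is a gauge. ∎
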